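# On the Size of ReLU Networks That Shift and Edit Strings over Arbitrary Alphabets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A network that generates strings similar to a given string must do more than overwrite symbols, because insertions and deletions also move them. We ask how many nodes this movement costs when the string is an input and the alphabet is arbitrarily large. Routing the symbols one by one suggests a logarithmic cost per symbol. We show that networks with rectified linear units (ReLU) can do much better. A network of constant depth and size $\mathcal O(n)$ exactly performs any cyclic shift of $n$ bounded real numbers. A network of size $\mathcal O(n\log\log d)$ applies any $d$ marked substitutions, deletions and insertions to any string of length $n$, to any prescribed accuracy. With depth $\mathcal O(L+1)$, size $\mathcal O(n(L+d^{2^{-L}}))$ suffices. These sizes depend on neither the alphabet nor the accuracy. The constructions rest on three symmetric random variables whose sum is always one.

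**INDEX TERMS** ReLU neural network, edit distance, cyclic shift, stable compaction.

## I. INTRODUCTION

The size of a generative network can be studied exactly when the objects to be generated are the neighbors of a given discrete structure. Ghafoor and Akutsu [1] constructed constant-depth ReLU networks that generate the strings within Hamming or edit distance $d$ of a string $e$ of length $n$ over $\Sigma=\{1,\dots,m\}$. Their deletion and insertion networks have size $\mathcal O(nd)$. They later treated trees [2] and graphs [3].

In [1] the string $e$ is stored in the biases. However, when the operations are combined in [1, Theorem 5], the deletion and insertion networks receive their strings from earlier layers, and they work unchanged on any symbols. Thus they contain a device that moves unknown symbols under the control of an edit script. Substitutions need no such device. This raises the question studied here: *is moving a symbol inherently more expensive than overwriting it?*

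Earlier work on routing suggests that it is. Barrel shifters and butterfly networks [4] shift a string, or delete its marked entries, with $\mathcal O(n\log n)$ switches, or with $\mathcal O(Ln^{1+1/L})$ switches in $L$ stages. Each switch can be replaced by a few ReLU nodes. Lin et al. [5] proved that order-preserving deletion, also called stable compaction, needs $\Omega(n\log n)$ selector gates when symbols are indivisible. Asharov et al. [6] obtained almost linear size by giving up the order.

Coding is now known to beat routing [7]. The Fourier transform has circuits of size $n(\log n)^{1-\Omega(1)}$ [8], and integer multiplication has circuits of size $n(\log n)^{1/2+o(1)}$. However, under a counting hypothesis, bounded-degree networks that perform all shifts still need $\Omega(n\sqrt{\log n})$ vertices; see Dong and Fan [9] and their references for both statements. For ReLU networks, Dutta et al. [10] extracted the nonzero entries of a sparse real vector by hashing. We know of no earlier ReLU network of linear size, at any depth, that shifts real data.

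We prove that a shift costs only a constant number of nodes per symbol, in constant depth (Theorem 2). An arbitrary edit script costs $\mathcal O(\log\log d)$ nodes per symbol to any accuracy, and each constant increase in depth takes a square root of the factor $d$ in $\mathcal O(nd)$ (Theorem 3). In contrast, arbitrary permutations need $\Omega(\log n)$ nodes per symbol (Theorem 4). As in [1], size counts nodes and not connections. Unlike [1], we specify edits by marks on the positions instead of a list of positions, which separates the cost of moving symbols from that of decoding a list.

Several ingredients are borrowed. Chen and Shepp [11] observed that three symmetric random variables can have a nonzero constant sum, and our triple is a variant of that of Puccetti et al. [12, Example 2.6]. Computing with commutators goes back to Barrington [13], and a constant amortized cost over many copies appears for branching programs in Potechin [14]. The quadratic exponents in Section IV are in the spirit of Bluestein's chirp transform [15] and Strassen's degenerations [16].

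Section II constructs a network that multiplies many vectors by one variable matrix. Section III applies it to shifts, and Section IV to edit scripts. Section V concludes, and the Appendix proves Theorems 3 and 4.

## II. SCALING RELU

Our networks are layered, with ReLU hidden nodes, affine output nodes and real weights. Their inputs are real *data* from a bounded set and a *control* from a finite set of integer vectors. Weights may depend on the bound on the data. All constants in $\mathcal O(\cdot)$ are absolute, and logarithms are to base 2 unless indicated. As in [1], $[a\ge\theta]$ and $\delta(a,\theta)$ are the indicators of $a\ge\theta$ and $a=\theta$.

*Proposition 1: For integers $a,\theta$, a bit $b$ and a bounded real $x$, each of $[a\ge\theta]$, $\delta(a,\theta)$, $bx$ and $x$ can be realized by $\mathcal O(1)$ nodes in one layer. All functions of an integer $s\in\{0,\dots,K-1\}$ are linear combinations of the same $\mathcal O(K)$ nodes.*

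*Proof:* As in [1, Props. 1 and 2], we have $[a\ge\theta]=\mathrm{ReLU}(a-\theta+1)-\mathrm{ReLU}(a-\theta)$ and $\delta(a,\theta)=[a\ge\theta]-[a\ge\theta+1]$. If $|x|\le C$, then
$$bx=\mathrm{ReLU}(x+C(2b-1))-C\,\mathrm{ReLU}(b),$$
and taking $b=1$ copies $x$. Finally, $g(s)=\sum_j g(j)\delta(s,j)$. □

Let $M(z)$ be a matrix that depends on a control $z$. We say that it has *cost* $\mathcal O(S)$ if
$$M(z)=W_hD_h(z)W_{h-1}\cdots W_1D_1(z)W_0, \tag{1}$$
where $h=\mathcal O(1)$, all factors have $\mathcal O(S)$ rows and columns, the $W_j$ are fixed, and the $D_j(z)$ are diagonal $0/1$ matrices whose diagonals are computed from $z$ by a ReLU network of size $\mathcal O(S)$ and constant depth. We write $M^{\oplus N}$ for the map that applies $M$ to each of $N$ vectors.

*Proposition 2: If $M(z)$ has cost $\mathcal O(S)$, then $(x,z)\mapsto M(z)x$ is computed exactly by a ReLU network of size $\mathcal O(S)$ and constant depth. Cost $\mathcal O(S)$ is preserved by transposition, and by sums and products of a constant number of matrices. Under direct sums of any number of matrices with uniform constants, costs add. A matrix with $S$ entries, each a control bit, has cost $\mathcal O(S)$.*

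*Proof:* Compute the diagonals while copying $x$. Then use one layer for each $D_j$ by Prop. 1, absorbing the $W_j$ into the weights. Transposes and products retain the form (1). So do direct sums, after inserting identity factors to equalize $h$. A sum is a direct sum preceded by a fixed copying map and followed by a fixed addition. For the last claim, copy $x_j$ once for each row, multiply each copy by its bit, and add. □

The next proposition is a finite version of three symmetric random variables that sum to one.

*Proposition 3: For every $k\ge1$ there exist a set $X$ with $12^k/2\le|X|\le12^k$, maps $Y_1,Y_2,Y_3:X\to\mathbb Z^k$, and a function $\mu:\mathbb Z^k\to\mathbb Z_{\ge0}$ such that:*

*(a) $Y_1(\xi)+Y_2(\xi)+Y_3(\xi)=(1,\dots,1)$ for every $\xi\in X$;*

*(b) $\sum_y\mu(y)\le12^k$, and $\mu$ is invariant under changing the signs of any coordinates;*

*(c) $|Y_\ell^{-1}(y)|\le\mu(y)$ for all $\ell$ and $y$.*

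*Proof:* Let $I$ be uniform on $\{1,2,3\}$, and let $J$ be independent of $I$ with $\Pr[J=j]=2^{-j-1}$ for $j\ge0$. For $\ell=1,2,3$, put
$$\phi_\ell(I,J)=\begin{cases}2^{J+1}-1&\text{if } I=\ell,\\ 1-2^J&\text{otherwise.}\end{cases} \tag{2}$$
Then $\phi_1+\phi_2+\phi_3=1$. For $j\ge1$, the variable $\phi_\ell$ equals $2^j-1$ with probability $\frac13 2^{-j}$, and equals $1-2^j$ with probability $\frac23 2^{-j-1}$. Its only other value is $0$. Hence the three variables have the same symmetric law $\pi$, and
$$\mu(y)=\Big\lfloor 12^k\prod_{i=1}^k\pi(y_i)\Big\rfloor$$
satisfies (b).

Let $X$ consist of the tuples $\xi=(I_1,\dots,I_k,w)$, where $I_i\in\{1,2,3\}$ and $w$ is a binary word of length $2k$ with at least $k$ ones. At least half of all words qualify, which gives the bounds on $|X|$. Let $J_i\ge0$ be the length of the run of zeros immediately before the $i$-th one of $w$. Set $Y_\ell(\xi)_i=\phi_\ell(I_i,J_i)$, so that (a) holds.

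The number of elements with prescribed $(I_i,J_i)_{i\le k}$ is either zero or
$$2^{2k-\sum_i(J_i+1)}=12^k\prod_{i=1}^k\tfrac13\,2^{-J_i-1}.$$
Summing over the prescriptions that give $Y_\ell=y$ shows that $|Y_\ell^{-1}(y)|\le12^k\prod_i\pi(y_i)$. The left side is an integer, so (c) follows. □

Let $A_1,\dots,A_k$ be fixed commuting invertible real $q\times q$ matrices. For a control $v\in\{0,1\}^k$, write $A^v=\prod_iA_i^{v_i}$. We call a network that applies $A^v$ to each of $N$ data vectors a *scaling ReLU*. Treating the factors one at a time uses $k$ layers and $\mathcal O(kqN)$ nodes. The following theorem removes $k$ from both bounds.

*Theorem 1: If $N\ge12^k$, then $(A^v)^{\oplus N}$ has cost $\mathcal O(qN)$. In particular, there exists a scaling ReLU with size $\mathcal O(qN)$ and constant depth.*

*Proof:* Take $X$, $Y_\ell$ and $\mu$ from Prop. 3, and let
$$Z=\{(y,j):y\in\mathbb Z^k,\ 1\le j\le\mu(y)\}.$$
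We regard $Z$ as a set of at most $12^k$ slots, each holding a vector in $\mathbb R^q$. Let $y^v$ be obtained from $y$ by negating the coordinates with $v_i=1$. Let $R_v$ move the content of each slot $(y,j)$ to $(y^v,j)$. This is well defined by (b).

The matrices $R_v$ are symmetric, commute with each other, and square to the identity. Therefore one fixed orthogonal matrix $Q$ diagonalizes them all:
$$R_v=Q^{\mathsf T}(2D_v-\mathrm{Id})Q, \tag{3}$$
where $D_v$ is a diagonal $0/1$ matrix. Each entry of $D_v$ is a function of the integer $\sum_i2^{i-1}v_i<2^k$. By Props. 1 and 2, $R_v$ has cost $\mathcal O(q12^k)$.

Let $F$ be the fixed map that multiplies the content of slot $(y,j)$ by $F(y)=\prod_iA_i^{\max(-y_i,0)}$. The map $R_vFR_vF^{-1}$ returns every vector to its own slot, multiplied by
$$F(y^v)F(y)^{-1}=\prod_{i:v_i=1}A_i^{\max(y_i,0)-\max(-y_i,0)}=\prod_iA_i^{v_iy_i}. \tag{4}$$

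Now take data vectors indexed by $X$, and make three passes $\ell=1,2,3$. In pass $\ell$, place each vector $\xi$ in a slot with first component $Y_\ell(\xi)$, and fill the unused slots with zeros. By (c) the slots can be chosen distinct, and the choice is independent of $v$. Apply $R_vFR_vF^{-1}$ and read the vectors back. By Eq. (4) and (a), the three passes multiply vector $\xi$ by
$$\prod_iA_i^{v_i(Y_1(\xi)_i+Y_2(\xi)_i+Y_3(\xi)_i)}=A^v.$$
Thus $(A^v)^{\oplus|X|}$ has cost $\mathcal O(q12^k)$. Finally, split the $N$ vectors into $\lceil N/|X|\rceil\le3N/12^k$ groups, pad the last with zeros, and take the direct sum. □

*Example 1: Let $k=q=1$ and $A_1=\lambda$. The set $X$ has nine elements. The triples $(Y_1,Y_2,Y_3)$ are the three rotations of $(1,0,0)$, twice each, and the three rotations of $(3,-1,-1)$, once each. There are ten slots, with labels $0,0,0,0,1,1,-1,-1,3,-3$. A pass multiplies a slot labeled $y$ by $\lambda^{vy}$, so it has determinant one. The slot labeled $-3$ carries no data. This is what allows three passes to multiply all nine numbers by $\lambda^v$.*

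*Corollary 1: (a) For a fixed invertible $q\times q$ matrix $A$, any $N\ge1$, and an integer control $0\le s\le4N^2$, the map $(A^s)^{\oplus N}$ has cost $\mathcal O(qN)$.*

*(b) If $M$ is an $r\times r$ matrix of control bits and $N\ge12^{r^2}$, then $M^{\oplus N}$ has cost $\mathcal O(rN)$.*

*Proof:* (a) By padding we may assume $N\ge12$. Put $k=\lfloor\log_{12}N\rfloor$ and $K=2^k\le N$. Since $2N<24\cdot12^k<K^9$, the integer $s$ has 18 digits $s_0,\dots,s_{17}$ in base $K$. The top digit is $\sum_{j=1}^{K-1}[s\ge jK^{17}]$. Subtracting its contribution and repeating gives all digits, and Prop. 1 gives their bits, with $\mathcal O(K)$ nodes and constant depth. Apply Theorem 1 once for each digit $s_j$, with $A_i=A^{2^{i-1}K^j}$.

(b) Let $E_{ab}$ be the matrix units. The $r^2$ maps $(x,x')\mapsto(x,x'+E_{ab}x)$ are invertible and commute. The product of those with $M_{ab}=1$ sends $(x,0)$ to $(x,Mx)$, so Theorem 1 applies. □

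## III. SHIFT-GENERATIVE RELU

Let $T$ be the cyclic shift of $\mathbb R^n$ by one position to the right. We define a *shift-generative ReLU* to be a network that outputs $T^se$ for every string $e\in[0,m]^n$ and every control $s\in\{0,\dots,n-1\}$. It has $n$ outputs, so the size in the next theorem is optimal.

*Theorem 2: The matrix $T^s$ has cost $\mathcal O(n)$. In particular, there exists a shift-generative ReLU with size $\mathcal O(n)$ and constant depth.*

*Proof:* We represent a complex number by two reals, so that multiplication by a fixed root of unity is a $2\times2$ rotation. For the Fourier matrix $\Phi$ and a primitive $n$-th root of unity $\omega$, we have
$$T^s=\Phi^{-1}\,\mathrm{diag}(\omega^{js})_{0\le j<n}\,\Phi. \tag{5}$$
Only the middle factor depends on $s$. Put $b=\lceil\sqrt n\,\rceil$, and arrange the Fourier coefficients in a $b\times b$ array, padded with zeros, according to $j=j_1+bj_2$ with $0\le j_1,j_2<b$. Then
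$$\omega^{js}=(\omega^{j_1})^s(\omega^{bj_2})^s.$$
Multiply each row $j_1$ by $(\omega^{j_1})^s$, and then each column $j_2$ by $(\omega^{bj_2})^s$. Since $s<b^2$, Corollary 1(a) gives cost $\mathcal O(b)$ for each row and each column. Each of the two steps is a direct sum, so its cost is $\mathcal O(b^2)=\mathcal O(n)$. □

The theorem also handles the deletion of a substring of any length. For controls $a$ and $\ell<n$ with $a+\ell\le n$, the string
$$([a\ge i]\,e_i)_i+(T^\ell)^{\mathsf T}([i\ge a+\ell+1]\,e_i)_i$$
is $e$ with $e_{a+1},\dots,e_{a+\ell}$ removed, followed by zeros. It is computed exactly with size $\mathcal O(n)$ and constant depth.

## IV. UNIVERSAL $E_d$-GENERATIVE RELU

Scattered edits move different parts of a string by different amounts. We first show how to move whole blocks. For an integer control $0\le f_0\le\dots\le f_{r-1}\le r-1$, let $G_f$ be the $r\times r$ matrix with entry $\delta(f_a,b)$ in row $b$ and column $a$. View $r$ blocks of length $B$ as $B$ vectors of length $r$. Then $G_f^{\oplus B}$ adds each input block $a$ into output block $f_a$.

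*Proposition 4: Let $r\le B$ and $t>1$. There are matrices $G_{f,t}$, with all entries within $1/t$ of those of $G_f$, such that $G_{f,t}^{\oplus B}$ has cost $\mathcal O(rB)$. If $r=2$ or $B\ge12^{r^2}$, then $G_f^{\oplus B}$ itself has cost $\mathcal O(rB)$.*

*Proof:* For $0\le a,b<r$, define
$$u_a=\sum_{j<a}(f_j+f_{j+1}), \tag{6}$$
$$w_b=\sum_{j=0}^{r-2}\mathrm{ReLU}(2b-f_j-f_{j+1})+1-\Big[\sum_a\delta(f_a,b)\ge1\Big], \tag{7}$$
$$(G_{f,t})_{ba}=t^{-w_b}\,t^{2ab}\,t^{-u_a}. \tag{8}$$
The $u_a$ and $w_b$ are integers in $[0,2r^2]$, and they are computed from $f$ with $\mathcal O(r^2)$ nodes and constant depth. Eq. (8) scales each block, applies a fixed matrix, and scales each block again. By Corollary 1(a) with $A=1/t$ and $N=B$, the total cost is $\mathcal O(rB)$.

Fix $b$ and put $g(a)=2ab-u_a$. We have $g(0)=0$, and the increments $g(j+1)-g(j)=2b-f_j-f_{j+1}$ are nonincreasing. Hence the first sum in Eq. (7) equals $\max_a g(a)$.

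If $b$ is not a value of $f$, then $w_b=\max_a g(a)+1$, and all entries of row $b$ lie in $(0,1/t]$. Otherwise, the indices with $f_a=b$ form an interval $[a_1,a_2]$. The increments are at least $1$ for $j<a_1$, zero for $a_1\le j<a_2$, and at most $-1$ for $j\ge a_2$. Thus $g(a)-w_b$ is zero on this interval and at most $-1$ elsewhere. This proves the first claim.

The second claim follows from Prop. 2 if $r=2$, and from Corollary 1(b) otherwise. □

*Example 2: For $f=(0,0,1)$ we get $u=(0,0,1)$, $w=(0,3,8)$ and*
$$G_{f,t}=\begin{pmatrix}1&1&t^{-1}\\ t^{-3}&t^{-1}&1\\ t^{-8}&t^{-4}&t^{-1}\end{pmatrix}.$$

An *edit script* consists of marks $\alpha,\beta\in\{0,1\}^n$ and $\gamma\in\{0,1\}^{n+d}$, and new symbols $c\in\Sigma^n$ and $c'\in\Sigma^{n+d}$. It replaces $e_i$ by $c_i$ if $\alpha_i=1$, deletes position $i$ if $\beta_i=1$, and inserts $c'_i$ so that it occupies position $i$ of the result if $\gamma_i=1$. Write $|p|$ for the number of ones in $p$. The script is *admissible* if
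$$|\alpha|+|\beta|+|\gamma|\le d\quad\text{and}\quad\gamma_i=0\ \text{ for all } i>n-|\beta|+|\gamma|.$$
An inadmissible script leaves $e$ unchanged. The results of all scripts are exactly the strings within edit distance $d$ of $e$, since an optimal alignment with such a string gives an admissible script.

We define a *universal $E_d$-generative ReLU with error $\eta$* to be a single network that receives any $e\in\Sigma^n$ and any script, and outputs the result, padded with zeros to length $n+d$, with error at most $\eta$ in each coordinate.

*Theorem 3: Let $4\le d\le n$, and let $m$ be arbitrary.*

*(a) For every $\eta>0$ and every integer $L\ge0$, there exists a universal $E_d$-generative ReLU with error $\eta$, size $\mathcal O(n(L+d^{2^{-L}}))$ and depth $\mathcal O(L+1)$. In particular, size $\mathcal O(n\log\log d)$ and depth $\mathcal O(\log\log d)$ suffice.*

*(b) There exists one with error zero and size $\mathcal O(n\log d/\log\log d)$.*

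*Both statements remain true when the symbols are arbitrary reals in $[0,m]$.*

For integer symbols and $\eta=1/4$, rounding the outputs in (a) gives the exact string. The network can also round an output $y$ itself, by
$$\sum_{j=1}^m\big(\mathrm{ReLU}(2(y-j)+\tfrac32)-\mathrm{ReLU}(2(y-j)+\tfrac12)\big).$$
This adds $\mathcal O(nm)$ nodes in total, so (a) holds with error zero for every fixed alphabet.

The next theorem shows that the bound in (a) cannot be extended from edit scripts to arbitrary rearrangements.

*Theorem 4: Let $\eta<1/(4\cdot n!)$. Suppose that for every $n\times n$ permutation matrix $P$, a ReLU network has a control value at which each output is within $\eta$ of the corresponding entry of $Pe$, for all $e\in[0,1]^n$. Then the network has at least $\log n!=\Omega(n\log n)$ hidden nodes, whatever its depth.*

Theorems 3 and 4 are proved in the Appendix, where Example 3 illustrates the main step of the construction.

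## V. CONCLUSION

For a cyclic shift or the deletion of a substring, moving symbols takes the same order of nodes as overwriting them, over any alphabet and in constant depth. For general edit scripts computed to arbitrary accuracy, the ratio is at most $\mathcal O(\log\log d)$, whereas for permutations it is $\Omega(\log n)$.

These are results on representational power. The layers are densely connected, and the weights in Theorem 3(a) are very large and depend on the accuracy. We have not shown that the factor $\log\log d$ is necessary. It also remains open whether size $\mathcal O(n\log\log d)$ can be reached with error zero for real symbols.

## APPENDIX
## PROOFS AND EXAMPLES

*Proof of Theorem 3:* For a binary vector $p$, let $\Delta_p$ be the square matrix that deletes the entries marked by $p$, moves the others to the left in order, and fills the end with zeros. Its transpose places the leading entries of a vector, in order, at the unmarked positions, and puts zeros at the marked ones.

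(i) *Reduction to $\Delta_p$.* A script is admissible if and only if the integer
$$V=\big[|\alpha|+|\beta|+|\gamma|\ge d+1\big]+\sum_i\gamma_i\big[i\ge n-|\beta|+|\gamma|+1\big]$$
is zero. Multiply all marks by $\delta(V,0)$. Then put $\bar e_i=(1-\alpha_i)e_i+\alpha_ic_i$, and pad $\bar e$ and $\beta$ with $d$ zeros. This takes $\mathcal O(n)$ nodes and constant depth. The required output is
$$y=\Delta_\gamma^{\mathsf T}\Delta_\beta\,\bar e+(\gamma_ic'_i)_i. \tag{9}$$
Indeed, exactly $n-|\beta|$ of the first $n-|\beta|+|\gamma|$ positions are unmarked by $\gamma$. They receive the surviving symbols, and all later positions receive zero.

It remains to factor $\Delta_p$ for $|p|\le d$. Put $\lambda=\lceil\log d\rceil$. By appending unmarked zeros, we may assume that the length is a multiple of $2^\lambda$ and is still $\mathcal O(n)$. We use block lengths $B_0\le B_1\le\dots\le B_L=2^\lambda$ that are powers of two and satisfy $B_{j+1}\le B_j^2$. We call a block *compacted* once the deletion matrix for its own part of $p$ has been applied to it. Below, blocks and positions are numbered from zero.

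(ii) *Initial blocks.* In a block of length $B_0$, entry $(i,j)$ of the deletion matrix is
$$(1-p_j)\,\delta\Big(\sum_{h<j}(1-p_h),\,i\Big).$$
By Props. 1 and 2, this matrix has cost $\mathcal O(B_0^2)$. Compacting all these blocks has cost $\mathcal O(nB_0)$.

(iii) *Merging blocks.* Consider $r\le B$ consecutive compacted blocks of length $B$. Let $o_a$ be the number of zeros of $p$ in the blocks of this group that precede block $a$. Write
$$o_a=f_aB+s_a,\qquad 0\le s_a<B. \tag{10}$$
Since $o_a$ is nondecreasing and $o_a\le aB$, the sequence $f$ is a valid control for Prop. 4. Each $o_a$ is affine in $p$, and $f_a=\sum_{j=1}^{r-1}[o_a\ge jB]$. Thus all $f_a$ and $s_a$ are computed with $\mathcal O(r^2)$ hidden nodes.

Append $B$ zeros to block $a$ and shift it cyclically to the right by $s_a$. No entry of the block wraps around. Let $x'_a$ and $x''_a$ be the two halves of the result, and define output block $b$, for $0\le b<r$, as
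$$\sum_{a:f_a=b}x'_a+\sum_{a:f_a=b-1}x''_a. \tag{11}$$
Surviving symbol number $j$ of block $a$ arrives at position $f_aB+s_a+j=o_a+j$, and all other contributions are zero. Hence the group is now a compacted block of length $rB$.

The shifts have total cost $\mathcal O(rB)$ by Theorem 2. Eq. (11) consists of two applications of $G_f^{\oplus B}$ and a fixed linear map. After replacing $G_f$ by $G_{f,t}$, these also have cost $\mathcal O(rB)$ by Prop. 4. Taking the direct sum over all groups, the passage from $B_j$ to $B_{j+1}$ has cost $\mathcal O(n)$.

(iv) *Final blocks.* Let $B=2^\lambda\ge d$, and let $g_a$ be the number of marks before block $a$, so that $0\le g_a\le B$. Append $B$ zeros to the compacted block $a$ and shift it to the right by $B-g_a$. Add the result into positions $(a-1)B,\dots,(a+1)B-1$. For $a=0$ the first half is zero and is discarded. Surviving symbol number $j$ of block $a$ arrives at $aB-g_a+j$, which is its position under $\Delta_p$. By Theorem 2, this step has cost $\mathcal O(n)$.

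(v) *Error and size.* Steps (ii)–(iv) give a product $\Delta_{p,t}$ of one matrix of cost $\mathcal O(nB_0)$ and $L+1$ matrices of cost $\mathcal O(n)$. With $G_f$ in place of each $G_{f,t}$, the product equals $\Delta_p$. Therefore
$$\Delta_{\gamma,t}^{\mathsf T}\Delta_{\beta,t}\to\Delta_\gamma^{\mathsf T}\Delta_\beta\qquad(t\to\infty).$$
There are finitely many pairs $(\beta,\gamma)$, and the entries of $\bar e$ lie in $[0,m]$. Thus a single value of $t$ gives error at most $\eta$ in Eq. (9) for all inputs.

Realize the factors and their transposes in turn by Prop. 2, copying the script through the layers. The network has depth $\mathcal O(L+1)$ and size $\mathcal O(n(L+B_0))$. The value of $t$ affects only its weights and biases.

For (a), choose $\log B_j=\lceil\lambda/2^{L-j}\rceil$. Then $B_{j+1}\le B_j^2$, because $\lceil2x\rceil\le2\lceil x\rceil$. Moreover,
$$B_0\le2(2d)^{2^{-L}}\le4d^{2^{-L}}.$$
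This gives the stated size, and $L=\lceil\log\log d\rceil$ gives the special case.

For (b), let $B_0=2$ and $B_{j+1}=\min(r_jB_j,2^\lambda)$, where $r_j$ is the largest power of two such that $r_j=2$ or $12^{r_j^2}\le B_j$. The second claim of Prop. 4 then lets us keep $G_f$ in every merging step, so the error is zero. After at most $\lceil\sqrt\lambda\,\rceil$ steps we have $\log B_j\ge\sqrt\lambda$, and from then on $\log r_j=\Omega(\log\lambda)$. Hence $L=\mathcal O(\lambda/\log\lambda)$ steps suffice. □

*Example 3: Let $r=B=3$, and delete the second, sixth and seventh symbols of $(4,1,3,7,5,2,6,1,4)$. The compacted blocks are $(4,3,0)$, $(7,5,0)$ and $(1,4,0)$. Eq. (10) gives $o=(0,2,4)$, $s=(0,2,1)$ and $f=(0,0,1)$, the control of Example 2. The shifted blocks are $(4,3,0\,|\,0,0,0)$, $(0,0,7\,|\,5,0,0)$ and $(0,1,4\,|\,0,0,0)$. Eq. (11) gives $(4,3,7,5,1,4,0,0,0)$.*

*Proof of Theorem 4:* Suppose that the network has $S$ hidden nodes with $2^S<n!$. Once the set of active nodes is fixed, the output is $Je+b$, where $J$ depends only on that set and $b$ does not depend on $e$.

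Fix $P$ and its control. Some set of active nodes occurs on a subset $U\subseteq[0,1]^n$ of volume at least $2^{-S}>4\eta$. If its matrix had $|J_{ij}-P_{ij}|\ge1/2$ for some $i,j$, then the error bound on output $i$ would confine $U$, on every line parallel to axis $j$, to an interval of length at most $4\eta$. This contradicts the bound on the volume of $U$.

Hence rounding the entries of $J$ gives $P$. Different permutations therefore require different sets of active nodes, and $2^S\ge n!$, a contradiction. □

## REFERENCES

[1] M. Ghafoor and T. Akutsu, "On the generative power of ReLU network for generating similar strings," *IEEE Access*, vol. 12, 2024, doi: 10.1109/ACCESS.2024.3387306.

[2] M. Ghafoor and T. Akutsu, "Designing ReLU generative networks to enumerate trees with a given tree edit distance," 2025, *arXiv:2510.10706*.

[3] M. Ghafoor and T. Akutsu, "ReLU networks for exact generation of similar graphs," 2026, *arXiv:2604.05929*.

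[4] F. T. Leighton, *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes*. Morgan Kaufmann, 1992.

[5] W.-K. Lin, E. Shi, and T. Xie, "Can we overcome the $n\log n$ barrier for oblivious sorting?" in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2019.

[6] G. Asharov, W.-K. Lin, and E. Shi, "Sorting short keys in circuits of size $o(n\log n)$," 2020, *arXiv:2010.09884*.

[7] X. Zhang, B. Li, and Z. Li, "Network coding can beat routing in undirected multiple-unicast networks," 2026, *arXiv:2610.09367*.

[8] OpenAI, "An explicit power saving for the exact discrete Fourier transform," preprint, 2026, github.com/openai/math.

[9] Z. Dong and X. Fan, "Conditional and unconditional superlinear gate lower bounds for the quantum Fourier transform," 2026, *arXiv:2612.20597*.

[10] A. Dutta, I. Safran, and P. Valiant, "The median is easier than it looks: Approximation with a constant-depth, linear-width ReLU network," 2026, *arXiv:2602.07219*.

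[11] R. Chen and L. A. Shepp, "On the sum of symmetric random variables," *Amer. Statist.*, vol. 37, 1983.

[12] G. Puccetti, P. Rigo, B. Wang, and R. Wang, "Centers of probability measures without the mean," *J. Theor. Probab.*, vol. 32, 2019, *arXiv:1704.02660*.

[13] D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *J. Comput. Syst. Sci.*, vol. 38, 1989.

[14] A. Potechin, "A note on amortized branching program complexity," in *Proc. Comput. Complexity Conf.*, 2017.

[15] L. Bluestein, "A linear filtering approach to the computation of discrete Fourier transform," *IEEE Trans. Audio Electroacoust.*, vol. 18, 1970.

[16] V. Strassen, "Relative bilinear complexity and matrix multiplication," *J. Reine Angew. Math.*, vols. 375/376, 1987.
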